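# The Minimax Risk of One-Shot Linear Regression over Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$-dimensional linear regression when the samples are spread over a network and each node sends one message to a center. Classical lower bounds show that about $d$ bits per node are needed, but they give no further information at larger budgets. Known protocols with such short messages can be far less accurate than centralized estimation. We close this gap for standard Gaussian design. For arbitrary local sample sizes, noise levels and budgets of at least one vector per node, we characterize the attainable accuracy by two explicit sums over the nodes, up to logarithmic factors in a threshold. The first sum corresponds to weighted averaging of local ridge estimates. The second corresponds to a new protocol, Block Elimination, which can improve on averaging by a polynomial factor with subquadratic communication. Our lower bound covers all one-shot protocols and holds at finite sample sizes. It implies that nodes with at most $d/2$ low-noise samples must send nearly as many bits as they hold numbers to reach the centralized rate, even though the design distribution is known. It also implies that a second round can reduce the risk by a factor of order $d/\log^2 d$.

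## 1. Introduction

Many organizations fit a common model to records held at separate locations. Consider a retailer that estimates how demand responds to a long list of features. A flagship store may have years of accurate records, while a new store has fewer records than there are features. The stores also differ in how much they can upload. Since repeated coordination is costly, each store files a single report, and headquarters must estimate the model from these reports alone.

Two benchmark approaches are available. In the first, every node uploads its data and the center runs least squares. This is accurate, but a node with $n$ samples sends $n(d+1)$ numbers. In the second, every node uploads a local ridge estimate and the center takes a weighted sum. This costs $d$ numbers per node, but its risk can exceed the centralized risk by a factor of the order of the signal-to-noise ratio.

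We ask what the best one-shot protocol can achieve. Is the loss of averaging unavoidable? If a node may send more than $d$ numbers but fewer than $nd$, what should it send? Answering these questions requires a lower bound that remains informative for messages much longer than the parameter itself.

### 1.1 Related Work

Three groups of results bear directly on these questions.

**One-Shot Averaging.** Zhang et al. (2013), Rosenblatt and Nadler (2016) and Dobriban and Sheng (2021) quantify the accuracy of averaged local estimators. The closest upper bound is due to Dobriban and Sheng (2020), who find the optimal weights for local ridge estimates. They show, in proportional asymptotics, that the resulting risk is within a factor $1+\mathrm{SNR}$ of the centralized risk. These works analyze particular estimators and leave open whether other messages do better.

**Estimation under Communication Constraints.** Duchi et al. (2014) formulate the minimax problem that we study and treat regression with well-conditioned local designs. Later work uses distributed data processing inequalities (Braverman et al. 2016) and the Fisher information of messages (Barnes et al. 2020, Barnes and Özgür 2019). For regression, these bounds reduce to the centralized bound once a node may send about $d$ bits. Benefits of interaction have been studied for sparse mean estimation (Acharya et al. 2022) and for private regression with distributed features (Auddy et al. 2026).

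**Quadratic Lower Bounds.** The closest lower bound is that of Arjevani and Shamir (2015), who show that one-round quadratic optimization can require $\Omega(d^2)$ bits. They point out that their constructions do not apply to randomly partitioned data. Dagan et al. (2019) prove a quadratic bound for finding an approximate null vector of random data. Sharan et al. (2019) and OpenAI (2026) prove memory–sample tradeoffs for streaming Gaussian regression. These results do not determine the one-shot risk as a function of the budgets.

We also use several established ideas. Our protocol partials out regressors as in Frisch and Waugh (1933). The lower bound measures messages by Fisher information, following Barnes et al. (2020). It uses the principle that a short message says little about a random column of a matrix, as in Arjevani and Shamir (2015). Its last step is a conditional small-ball argument of the kind in Xu and Raginsky (2017). The required singular value estimate is due to Wei (2017), extending Szarek (1991).

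### 1.2 Our Contributions

We give one new protocol and a lower bound showing that no further protocol is needed.

- **Block Elimination** has each node combine its equations so that all unknowns outside a small block cancel. The resulting equations are short, and they carry no more noise than the original ones.
- **The lower bound** represents a node's posterior uncertainty as a sum of random-matrix components at geometrically spaced scales. At every scale, one bit buys only a bounded amount of Fisher information, measured in units of the noise precision.

Together they give

$$
c\,\min\{R_{\rm avg},\ \rho_{1/(w\log d)}\}\ \le\ R^*\ \le\ 2\min\{R_{\rm avg},\ \rho_{C\log d}\}. \tag{1}
$$

Here $R^*$ is the minimax risk, $R_{\rm avg}$ is an explicit bound for averaging, $w$ is a logarithmic word length, and $\rho_u$ is the accuracy at which an explicit sum over the nodes reaches the level $u$. No relation is assumed among the number of nodes, the sample sizes, the dimension and the noise levels.

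### 1.3 Structure of the Paper

Section 2 sets up the problem, and Section 3 describes the algorithms. Section 4 states the guarantees and their consequences. Section 5 concludes. Appendix A lists the notation, and Appendices B through D contain the full proofs.

## 2. Problem Formulation

There are $N$ nodes and an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le1$. Node $i$ holds

$$
y_i=X_i\theta+\sigma_i\varepsilon_i,\qquad X_i\in\mathbb R^{n_i\times d},
$$

together with $X_i$. All entries of the $X_i$ and $\varepsilon_i$ are independent standard Gaussians. The sample sizes $n_i\ge1$ and noise levels $\sigma_i>0$ are known.

In a *one-shot protocol*, node $i$ computes a message $M_i\in\{0,1\}^{B_i}$ from its own data, and the center computes an estimate $\hat\theta$ from the messages. Public and private randomness are allowed, and computation is unrestricted.

**Definition 1 (Minimax Risk).** $R^*=\inf\sup_{\|\theta\|\le1}\mathbb E\|\hat\theta-\theta\|^2$, where the infimum is over all one-shot protocols.

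Throughout, $c$ and $C$ are positive absolute constants, and $\lesssim$ hides such constants. Put $P=d\sum_i n_i(\sigma_i+\sigma_i^{-1})$. The *word length* is $w=\lceil C_0\log P\rceil$ for a sufficiently large absolute constant $C_0$.

**Assumption 1 (One vector per node).** We have $d\ge4$ and $B_i\ge4dw$ for every $i$.

**Definition 2 (Network Functionals).** For each node, let

$$
\lambda_i=d\sigma_i^2,\qquad \ell_i=(d-n_i)_+,\qquad k_i=\min\Big\{n_i,\ d,\ \Big\lfloor \frac{B_i}{4dw}\Big\rfloor\Big\},
$$

and let $\alpha_i$ be the positive root of

$$
\alpha\,(\lambda_i\alpha+\lambda_i+d+1-n_i)=n_i. \tag{2}
$$

Define

$$
R_{\rm avg}=\frac1{1+\sum_i\alpha_i},\qquad
\Lambda(\rho)=\sum_{i=1}^N\frac{k_i}{k_i+\ell_i+\lambda_i/\rho},\qquad
\rho_u=\sup\{\rho>0:\Lambda(\rho)\le u\}.
$$

The integer $\ell_i$ counts the directions about which node $i$ knows nothing. The function $\Lambda$ is continuous and increases from $0$, so either $\Lambda(\rho_u)=u$ or $\rho_u=\infty$.

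## 3. One-Shot Algorithms

We describe the algorithms with real-valued messages. In the actual protocols, each number is clipped and rounded to $w$ bits, and the output is projected onto the unit ball.

### 3.1 Benchmark Algorithms

In **Pooled Least Squares**, all data are uploaded. For identical nodes with $Nn\ge d+2$, its risk before projection is $\sigma^2d/(Nn-d-1)$.

In **Weighted Ridge** (Dobriban and Sheng 2020), node $i$ sends $\hat\theta_i=(X_i^\top X_i+\lambda_iI)^{-1}X_i^\top y_i$. The center outputs $\sum_i\omega_i\hat\theta_i$, where

$$
a_i=\frac1d\,\mathbb E\operatorname{tr}\big[X_i^\top X_i(X_i^\top X_i+\lambda_iI)^{-1}\big],\qquad
o_i=\frac{a_i}{1-a_i},\qquad
\omega_i=\frac{1+o_i}{1+\sum_jo_j}.
$$

### 3.2 Block Elimination

A raw sample costs $d+1$ numbers, and the center needs $d$ samples before it can solve for $\theta$. A node with nearly $d$ samples can produce much cheaper equations.

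**Local step.** Node $i$ uses the block size

$$
s_i=\min\{d,\ 2^{\lceil\log_2(\ell_i+k_i)\rceil}\},\qquad\text{so that}\qquad \ell_i+k_i\le s_i\le2(\ell_i+k_i).
$$

For each size $s$, fix $\lceil d/s\rceil$ blocks of exactly $s$ coordinates that cover $[d]$. For a block $\mathcal J$ of size $s_i$, the columns $X_{i,\mathcal J^c}$ have a left null space of dimension at least $n_i-d+s_i\ge k_i$. Projecting onto this space removes all coordinates outside $\mathcal J$.

**Aggregation.** The center weights the equations by their precision. The weights are capped, so that a few very accurate equations cannot dominate.

> **Algorithm 1 (Block Elimination with target $\rho$).**
> 1. For each block $\mathcal J$ of size $s_i$, node $i$ chooses $Q\in\mathbb R^{n_i\times k_i}$ with $Q^\top Q=I$ and $Q^\top X_{i,\mathcal J^c}=0$, as a function of $X_{i,\mathcal J^c}$ alone.
> 2. For each such block, node $i$ sends the $k_i$ equations $(Q^\top X_{i,\mathcal J},\,Q^\top y_i)$.
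> 3. The center selects the size $s$ whose nodes contribute most to $\Lambda(\rho)$.
> 4. On each block of size $s$, it runs weighted least squares on the equations of these nodes. Each equation of node $i$ has weight $\upsilon_i=s/(s+\lambda_i/\rho)$.
> 5. Each coordinate of $\hat\theta$ is read from the first block that contains it.

Node $i$ sends $k_i(s_i+1)\lceil d/s_i\rceil\le4k_id$ numbers, which is within its budget.

## 4. Theoretical Performance Guarantee

### 4.1 Risk Analysis for Benchmarks

The following is a finite-sample form of the guarantee of Dobriban and Sheng (2020). It is proved in Appendix B.

**Proposition 1.** *The risk of Weighted Ridge is at most $2R_{\rm avg}$.*

### 4.2 Risk Analysis for Block Elimination

**Theorem 1 (Risk of Block Elimination).** *Let $q\le2+\log_2d$ be the number of distinct block sizes. If $\Lambda(\rho)\ge8q$, then Algorithm 1 has risk at most $2\rho$.*

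*Proof sketch.* On each block, the transmitted equations form an exact Gaussian regression problem. For the selected size $s$, their weights sum to at least $4s$. Convexity reduces the error bound to the mean of an inverse Wishart matrix. Appendix C gives the full proof. ∎

### 4.3 Risk Analysis for Arbitrary Protocols

We first prove a smoothing inequality, then bound the information in one message, and finally sum over the network.

Write $\mathsf J(S)=\mathbb E\|\nabla\log p_S(S)\|^2$ for the Fisher information of a random vector with density $p_S$. Write $\gamma$ for the standard Gaussian law of the appropriate dimension.

**Lemma 1 (Multiscale smoothing).** *Let $G=(G_0,\dots,G_{p-1})$ be a random matrix with blocks $G_j\in\mathbb R^{d\times L_j}$, where $L_j\ge L_0$. Suppose that $\|G\|_{\rm op}\le4\sqrt d$ and $\beta=\mathrm{KL}(G\,\|\,\gamma)<\infty$. Let $u_j$ be uniform unit vectors in $\mathbb R^{L_j}$ and let $g_p,Z\sim\mathcal N(0,I_d)$, all independent of each other and of $G$. For $t_0,\dots,t_p>0$, set*

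$$
S=\sum_{j<p}\sqrt{t_j}\,G_ju_j+\sqrt{t_p}\,g_p .
$$

*There are $\beta_j\ge0$ with sum $\beta$, depending only on the law of $G$, such that*

$$
\mathsf J(S)\le\frac{32d}{t_0}+4p\sum_{j<p}\frac{\beta_j}{L_j}\sum_{s\le j}\frac1{t_{s+1}}. \tag{3}
$$

*Moreover, for every $t>0$,*

$$
I(Z;S+\sqrt tZ)\le\frac{dt}{t_0}+\frac{\beta}{L_0}. \tag{4}
$$

For the lower bound we use the prior $\theta\sim\mathcal N(0,I/(4d))$. Let $\theta_t=\theta+\sqrt tZ$ with an independent standard Gaussian $Z$. For a message $M$, let $\Phi(M)=\mathbb E\|\nabla_\theta\log\mathbb P(M\mid\theta)\|^2$.

**Proposition 2 (Information in one message).** *Consider a node with $d/4\le n\le2d$ and $\sigma\le1$, whose message $M$ has $B$ bits. Let $b=B+d\log(2/\sigma)$. Then*

$$
\Phi(M)\lesssim d^2\alpha+\frac{b\log d}{\sigma^2}. \tag{5}
$$

*If $\ell\ge1$, then for every $t>0$,*

$$
I(\theta;M\mid\theta_t)\lesssim t\,d^2\alpha+\frac b\ell. \tag{6}
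$$

*Proof sketch.* The posterior covariance at the node has a uniformly random eigenbasis. We couple this basis with a nearly Gaussian matrix $G$ and split off from $\theta$ a summand $S$ as in Lemma 1. The message and the rest of $\theta$ together reveal $O(b)$ nats about $G$. The small singular values of $X$ allow blocks of doubling widths with $1/t_{j+1}$ of order $L_j/\sigma^2$. The factor $L_j$ then cancels in (3) at every scale. Appendix D.3 gives the full proof. ∎

**Theorem 2 (Minimax lower bound).** *Under Assumption 1,*

$$
R^*\ge c\,\min\{R_{\rm avg},\ \rho_{1/(w\log d)}\}.
$$

*Proof sketch.* Let $\rho$ be the displayed minimum, and give the center $\theta_{\rho/d}$ for free. Proposition 2 shows that the messages add only $O(d)$ nats about $\theta$. Nodes with few samples are reduced to that proposition by replication or merging. So little information can shrink the error by only a constant factor. Appendix D.4 gives the full proof. ∎

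Proposition 1 and Theorems 1 and 2 yield (1).

### 4.4 Comparisons and Insights

The two levels in (1) differ by a factor $O(w\log^2d)$. This factor applies to the level $u$, and $\rho_u$ itself can change abruptly when $u$ is near $\sup\Lambda$. For identical nodes, the risks match up to logarithms outside a logarithmic window.

**Corollary 1 (Identical nodes).** *Suppose that all nodes have the same $n$, $\sigma$ and $B$.*

1. *In all cases, $R^*\ge c\min\{R_{\rm avg},\ \sigma^2d/(Nkw\log d)\}$.*
2. *If $N\ge24$ and $Nk\ge24\ell$, then $R^*\le2\min\{R_{\rm avg},\ 24\sigma^2d/(Nk)\}$.*
3. *If $Nk\le\ell/(w\log d)$, then $cR_{\rm avg}\le R^*\le2R_{\rm avg}$.*

*Proof.* Parts 1 and 3 follow from $\Lambda(\rho)\le Nk\rho/\lambda$ and $\Lambda(\rho)\le Nk/\ell$, respectively. In part 2 we have $q=1$ and $\Lambda(24\lambda/(Nk))\ge8$. ∎

| Algorithm | Numbers per node | Order of risk bound | Requirement |
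|---|---|---|---|
| Pooled Least Squares | $n(d+1)$ | $\sigma^2d/(Nn)$ | $Nn\ge2d$ |
| Weighted Ridge | $d$ | $1/(1+N\alpha)$ | none |
| Block Elimination | $4kd$ | $\sigma^2d/(Nk)$ | $N\ge24$, $Nk\ge24\ell$ |

*Table 1. The three algorithms on identical nodes.*

**The loss of averaging is inherent.** Let $n\le d/2$, $Nn\ge d$ and $\sigma\le1$. Lemma 3 in Appendix D shows that $R_{\rm avg}$ has order $d/(Nn)$. Since $kw\le B/d$, part 1 gives

$$
R^*\gtrsim\frac d{Nn}\min\Big\{1,\ \frac{\sigma^2nd}{B\log d}\Big\}.
$$

Thus, if $\sigma^2\le c/K$, a risk of $K\sigma^2d/(Nn)$ requires $B\gtrsim nd/(K\log d)$, however many nodes there are. By part 3, averaging is optimal within a constant factor whenever $NB\le d^2/\log d$.

**Subquadratic messages help when $n$ is close to $d$.** The threshold for total communication is about $d(d-n)_+$, which can be far below $d^2$. For example, take $N=24$, $n=d$ and $\sigma=1/d$. Every protocol with $O(d)$ words per node has risk $\gtrsim1/(d\log^2d)$. Block Elimination with $O(d^{3/2})$ words has risk $O(d^{-3/2})$. The same budget would deliver only $O(\sqrt d)$ raw samples.

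**A second round can gain almost a factor $d$.** Let $4$ divide $d$, and take $N=d$, $n=d/2$, $\sigma^2=1/d$ and $B=O(dw)$. Part 1 gives $R^*\gtrsim1/(d\log^2d)$. Now consider the update $\theta'\mapsto\theta'+m^{-1}\sum x(y-x^\top\theta')$ on $m=d^2/4$ fresh samples. It costs one vector per node and has mean squared error

$$
\frac{(d+1)\|\theta'-\theta\|^2+d\sigma^2}{m}.
$$

Two such updates from $\theta'=0$, each using half of every node's samples, give risk $O(d^{-2})$.

## 5. Conclusion

For Gaussian regression with at least one vector of communication per node, two protocols account for the best one-shot accuracy in the sense of (1). Weighted Ridge is optimal until the network can afford enough exact short equations to do better. Beyond that point, Block Elimination is optimal. We have not determined the sharp logarithmic factors, and the characterization does not cover budgets below $4dw$ bits or non-Gaussian designs.

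## References

- Acharya J, Canonne C, Sun Z, Tyagi H (2022). The role of interactivity in structured estimation. *COLT*.
- Arjevani Y, Shamir O (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Auddy A, Cai TT, Chakraborty A (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
- Barnes LP, Han Y, Özgür A (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Barnes LP, Özgür A (2019). Minimax bounds for distributed logistic regression. arXiv:1910.01625.
- Braverman M, Garg A, Ma T, Nguyen H, Woodruff D (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Dagan Y, Kur G, Shamir O (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
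- Dobriban E, Sheng Y (2020). WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*.
- Dobriban E, Sheng Y (2021). Distributed linear regression by averaging. *Annals of Statistics*.
- Duchi J, Jordan M, Wainwright M, Zhang Y (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.
- Frisch R, Waugh F (1933). Partial time regressions as compared with individual trends. *Econometrica*.
- Gross L (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*.
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- Rosenblatt J, Nadler B (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference*.
- Sharan V, Sidford A, Valiant G (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Szarek S (1991). Condition numbers of random matrices. *Journal of Complexity*.
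- Wei F (2017). Upper bound for intermediate singular values of random matrices. *Journal of Mathematical Analysis and Applications*. arXiv:1606.03931.
- Xu A, Raginsky M (2017). Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Transactions on Information Theory*.
- Zhang Y, Duchi J, Wainwright M (2013). Communication-efficient algorithms for statistical optimization. *JMLR*.

## Appendix A. Notation Summary

| Notation | Description |
|---|---|
| $n_i,\ \sigma_i,\ B_i$ | Sample size, noise level and budget of node $i$ |
| $\lambda_i,\ \ell_i$ | Ridge parameter and nullity of $X_i$ |
| $k_i,\ s_i$ | Equations per block and block size |
| $\alpha_i$ | Positive root of (2) |
| $P,\ w$ | Problem size and word length |
| $\mathsf J,\ \Phi$ | Fisher information of a density and of a message |
| $\operatorname{ent}$ | Differential entropy, in nats |
| $\mathrm{KL}(Y\mid W\,\Vert\,\gamma)$ | Divergence from $\gamma$ of the law of $Y$ given $W$, averaged over $W$ |

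We drop the index $i$ when discussing a single node.

## Appendix B. Supporting Results for Weighted Ridge

**Proof of Proposition 1.** Let $A=X^\top X+\lambda I$ and $F=X^\top XA^{-1}=I-\lambda A^{-1}$. By rotation invariance, $\mathbb E\hat\theta_i=a\theta$ and

$$
\mathbb E\|\hat\theta_i-a\theta\|^2=\|\theta\|^2\Big(\frac{\mathbb E\operatorname{tr}F^2}d-a^2\Big)+\frac{\mathbb E\operatorname{tr}F(I-F)}d\le a(1-a).
$$

The inequality holds because the coefficient of $\|\theta\|^2$ is nonnegative. Put $O=\sum_io_i$. The weighted sum has squared bias at most $(1+O)^{-2}$. By independence, its variance is at most $\sum_i\omega_i^2a_i(1-a_i)=O(1+O)^{-2}$. Its risk is therefore at most $1/(1+O)$.

It remains to show that $o\ge\alpha$. Let $\phi=\operatorname{tr}A^{-1}$ and $\bar\phi=\mathbb E\phi=d/(\lambda(1+o))$. Gaussian integration by parts in $\operatorname{tr}F=\sum_{j,l}X_{jl}(XA^{-1})_{jl}$ gives

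$$
d-\lambda\bar\phi=(n-d-1)\bar\phi+\lambda\,\mathbb E[\phi^2+\operatorname{tr}A^{-2}]\ge(n-d-1)\bar\phi+\lambda(1+1/d)\bar\phi^2 .
$$

Dividing by $\bar\phi$ yields $\lambda o\ge n-d-1+(d+1)/(1+o)$. Equivalently, $o(\lambda o+\lambda+d+1-n)\ge n$, and so $o\ge\alpha$. The risk with real-valued messages is thus at most $R_{\rm avg}$. Lemma 2 below accounts for rounding. ∎

## Appendix C. Supporting Results for Block Elimination

**Proof of Theorem 1.** For a node and one of its blocks,

$$
Q^\top y_i=(Q^\top X_{i,\mathcal J})\,\theta_{\mathcal J}+\sigma_iQ^\top\varepsilon_i .
$$

The matrix $Q$ is independent of $(X_{i,\mathcal J},\varepsilon_i)$. Hence $Q^\top X_{i,\mathcal J}$ and $Q^\top\varepsilon_i$ have independent standard Gaussian entries. For a fixed block, different nodes are also independent.

The nodes with the selected size $s$ contribute at least $8$ to $\Lambda(\rho)$. Since $s\le2(k_i+\ell_i)$ for these nodes,

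$$
\sum_{i:s_i=s}k_i\upsilon_i\ge4s,\qquad 0<\upsilon_i\le1,\qquad \upsilon_i\sigma_i^2\le s\rho/d .
$$

Fix a block. Let $A_{\mathcal J}=\sum\upsilon\,xx^\top$, where the sum is over its equations. Given the regressors, the weighted least squares estimate is unbiased, with covariance

$$
A_{\mathcal J}^{-1}\Big(\sum\upsilon^2\sigma^2xx^\top\Big)A_{\mathcal J}^{-1}\preceq\frac{s\rho}dA_{\mathcal J}^{-1}.
$$

To bound $\mathbb E\operatorname{tr}A_{\mathcal J}^{-1}$, scale the weights down until they sum to $4s$. This only increases the trace. The weight vector is then a convex combination of indicators of sets of $4s$ equations. The trace of the inverse is convex, so the inverse Wishart formula gives

$$
\mathbb E\operatorname{tr}A_{\mathcal J}^{-1}\le\frac s{4s-s-1}\le\frac12. \tag{7}
$$

There are at most $2d/s$ blocks, so the risk with real-valued messages is at most $\rho$. Lemma 2 completes the proof. ∎

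**Lemma 2 (Rounding).** *In Proposition 1 and Theorem 1, rounding and projection increase the risk by at most $P^{-2}$. Moreover, $R_{\rm avg}\ge P^{-2}$, and $\rho\ge P^{-2}$ whenever $\Lambda(\rho)\ge1$.*

*Proof.* We have $P\ge8$ and $\sum_in_i/\lambda_i\le P^2/64$. The last two claims follow from $\alpha_i\le n_i/\lambda_i$ (Lemma 3) and $\Lambda(\rho)\le\rho\sum_in_i/\lambda_i$.

At most $2P$ numbers are sent, each with second moment at most $P^2$. By Markov's inequality and (7), outside an event of probability $P^{-4}$, all numbers have magnitude at most $P^4$ and all $\|A_{\mathcal J}^{-1}\|_{\rm op}\le P^5$. Encode each number on a uniform grid of $2^w$ points in $[-P^4,P^4]$.

Weighted Ridge is linear in these numbers, with coefficients $\omega_i\le1$. Block Elimination outputs vectors $A_{\mathcal J}^{-1}\sum\upsilon xy$ with $\upsilon\le1$. On the good event, the identity $\tilde A^{-1}-A^{-1}=\tilde A^{-1}(A-\tilde A)A^{-1}$ shows that rounding moves either output by at most $P^C2^{-w}$. This is at most $P^{-3}$ when $C_0$ is large.

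Projection is nonexpansive, cannot increase the error, and keeps its norm at most $2$. The risk therefore grows by at most $4P^{-3}+4P^{-4}\le P^{-2}$. ∎

## Appendix D. Supporting Results for the Lower Bound

### D.1 Preliminaries

We use the chain rule, convexity and data processing for relative entropy, and its superadditivity with respect to a product reference measure. We also use the following facts.

- **(F1)** $\mathsf J$ is translation invariant and convex in the law.
- **(F2)** $\|\mathbb EY\|^2\le2v\,\mathrm{KL}(Y\,\|\,\mathcal N(0,vI))$.
- **(F3)** (Gross 1975.) If a law $\pi$ has density $f$ with respect to $\mathcal N(z,vI)$, then $\mathrm{KL}(\pi\,\|\,\mathcal N(z,vI))\le\frac v2\,\mathbb E_\pi\|\nabla\log f\|^2$.
- **(F4)** (Wei 2017, Theorem 1.6.) Let $A$ be a $D\times D$ standard Gaussian matrix. For $u>1$ and $1\le l\le D$, its $l$-th smallest singular value exceeds $Cul/\sqrt D$ with probability at most $e^{-cul}$.

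**Lemma 3 (Size of $\alpha$).**

- *(a) We have $\alpha\le n/\lambda$. If $n\le d/2$, then $\alpha\le2n/d$.*
- *(b) If $\sigma\ge1$ or $n\ge2d$, then $\alpha\ge n/(3\lambda)$.*
- *(c) If $\sigma\le1$, then $\alpha\ge n/(3d)$.*
- *(d) If $\sigma\le1$ and $d/4\le n<d$, then $\alpha\ge d/(16\max\{\ell,\sigma d\})$.*
- *(e) If $\sigma\le1$ and $n\ge d$, then $\lambda\alpha+1\ge\max\{n-d,\ \sigma d/2\}$.*

*Proof.* Put $\nu=\lambda\alpha$. Equation (2) can be written as

$$
\nu=\frac{n(\lambda+\nu)}{\lambda+\nu+d+1}\qquad\text{or as}\qquad\alpha=\frac n{\nu+\lambda+d+1-n}.
$$

The first form gives $n-d-1\le\nu\le n$, and it gives $\nu\ge n/3$ when $\lambda\ge d$. Together with the second form, this proves (a), (b) and (c).

In (d), we have $\nu^2\le n\lambda\le\sigma^2d^2$ and $\lambda\le\sigma d$. The denominator of the second form is therefore at most $2\sigma d+2\ell$.

In (e), we have $(\nu+1)(\nu+1+\lambda)\ge n\lambda\ge\sigma^2d^2$. Since $\lambda\le\sigma d$, this forces $\nu+1\ge\sigma d/2$. ∎

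### D.2 Proof of Lemma 1

Put $g_j=G_ju_j$ and $\beta_j=\mathrm{KL}(G_j\mid G_{<j}\,\|\,\gamma)$ for $j<p$. The chain rule gives $\sum_j\beta_j=\beta$.

**One column carries a small share of the divergence.** Let $e_1,\dots,e_{L_j}$ be any orthonormal basis. Under $\gamma$, the vectors $G_je_l$ are independent standard Gaussians. Superadditivity gives

$$
\sum_l\mathrm{KL}(G_je_l\mid G_{<j}\,\|\,\gamma)\le\beta_j.
$$

Average this over a uniformly random basis. By convexity,

$$
\delta_j:=\mathrm{KL}(g_j\mid g_{<j}\,\|\,\gamma)\le\mathrm{KL}(G_ju_j\mid G_{<j},u_0,\dots,u_j\,\|\,\gamma)\le\frac{\beta_j}{L_j}. \tag{8}
$$

The corresponding quantity for $g_p$ is $\delta_p=0$.

**Proof of (3).** Define

$$
S_s=\sum_{j=s}^p\sqrt{t_j}\,g_j,\qquad T_s=\sum_{j=s}^pt_j,\qquad Y_s=\frac{S_{s+1}}{T_{s+1}}-\frac{S_s}{T_s}.
$$

If the $g_j$ were independent standard Gaussians, then $Y_s$ would be independent of $S_s$. Its law would be $\mathcal N(0,v_sI)$, where $v_s=1/T_{s+1}-1/T_s\le1/t_{s+1}$. For the actual law, data processing and the chain rule therefore give

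$$
\mathrm{KL}\big(Y_s\mid g_{<s},S_s\,\|\,\mathcal N(0,v_sI)\big)\le\sum_{j\ge s}\delta_j .
$$

The vector $S$ is a function of $(g_{<s},S_s)$. By (F2) and Jensen's inequality,

$$
\mathbb E\big\|\mathbb E[Y_s\mid S]\big\|^2\le\frac2{t_{s+1}}\sum_{j\ge s}\delta_j. \tag{9}
$$

Since $g_p$ is an independent Gaussian summand, the score of $S$ satisfies

$$
-\nabla\log p_S(S)=\mathbb E\Big[\frac{g_p}{\sqrt{t_p}}\,\Big|\,S\Big]=\mathbb E\Big[\frac{S_p}{T_p}\,\Big|\,S\Big]=\frac S{T_0}+\sum_{s<p}\mathbb E[Y_s\mid S].
$$

The $g_j$ are uncorrelated by the symmetry of the $u_j$, so $\mathbb E\|S\|^2\le16dT_0$. The Cauchy–Schwarz inequality gives

$$
\mathsf J(S)\le\frac{32d}{T_0}+2p\sum_{s<p}\mathbb E\|\mathbb E[Y_s\mid S]\|^2.
$$

Substituting (8) and (9) proves (3).

**Proof of (4).** Let $T=T_0$. By data processing and (8), $\mathrm{KL}(S\,\|\,\mathcal N(0,TI))\le\beta/L_0$. Thus

$$
\operatorname{ent}(S)\ge\frac d2\log(2\pi T)+\frac{\mathbb E\|S\|^2}{2T}-\frac\beta{L_0}.
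$$

Nonnegativity of relative entropy gives

$$
\operatorname{ent}(S+\sqrt tZ)\le\frac d2\log(2\pi(T+t))+\frac{\mathbb E\|S\|^2+td}{2(T+t)}.
$$

The difference of these two entropies is $I(Z;S+\sqrt tZ)$, and it is at most $dt/T+\beta/L_0$. ∎

### D.3 Proof of Proposition 2

Given $(X,y)$, the parameter has law $\mathcal N(\bar\theta,H^{-1})$, where $H=X^\top X/\sigma^2+4dI$ and $\bar\theta=H^{-1}X^\top y/\sigma^2$. Let $\mu=(\mu_1\le\dots\le\mu_d)$ be the spectrum of $X^\top X$, and put $h_l=\mu_l/\sigma^2+4d$.

**Step 1: The spectrum.** Let $r=(n-d)_+$ and

$$
\Gamma=\max\Big\{1,\ \max_l\frac{d\mu_l}{(l+r)^2}\Big\}.
$$

Complete $X$ to a square standard Gaussian matrix $A$ of order $\max\{n,d\}$. Then $\mu_l$ is at most the $(l+r)$-th smallest eigenvalue of $A^\top A$. This follows from $X^\top X\preceq A^\top A$ when $n\le d$, and from Cauchy interlacing when $n>d$. By (F4) and a union bound over $l$, the variable $\sqrt\Gamma$ has an exponential tail. In particular, $\mathbb E\Gamma^2\lesssim1$.

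Let $L=\max\{3,\ |n-d|,\ \lceil\sigma d\rceil\}$, which is at most $d$. For $l\ge L$ we have $r\le l$ and $d\le l^2/\lambda$. Hence

$$
h_l\le8\Gamma l^2/\lambda\qquad(L\le l\le d). \tag{10}
$$

**Step 2: The scales.** Put $p=1+\lfloor\log_2(d/L)\rfloor$ and $K_j=2^jL$ for $0\le j\le p$. Then $K_{p-1}\le d<K_p\le2d$. Let $L_0=L$ and $L_j=K_j/2$ for $1\le j<p$, so that $L_0+\dots+L_j=K_j$.

Set $\eta_j=8\Gamma K_j^2/\lambda$, with one exception: if $L=\ell$, set $\eta_0=4d$. In that case $h_1=\dots=h_L=4d$. In all cases,

$$
h_l\le\eta_j\ \text{ for }l\le\min\{K_j,d\},\qquad\eta_{j+1}\ge4\eta_j. \tag{11}
$$

**Step 3: The coupling.** Using auxiliary randomness, write $X^\top X=V\operatorname{diag}(\mu)V^\top$, where $V$ is Haar distributed and independent of $\mu$.

Independently, draw a $d\times K_{p-1}$ standard Gaussian matrix conditioned to have operator norm at most $4\sqrt d$. The unconditioned norm has mean at most $2\sqrt d$, so this event has probability at least $1/2$. Take the QR decomposition of this matrix, and replace its orthonormal factor by the first $K_{p-1}$ columns of $V$. Call the result $G=(G_0,\dots,G_{p-1})$, with block widths $L_j$.

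By rotation invariance, $G$ has the same conditioned Gaussian law and is independent of $\mu$. In particular, $\mathrm{KL}(G\,\|\,\gamma)\le\log2$.

Let $\Pi_j$ project onto the first $\min\{K_j,d\}$ columns of $V$. The second QR factor is upper triangular, so $G_jG_j^\top\preceq16d\,\Pi_j$. Put $c_j=1/(64d\eta_j)$ and $t_p=1/(4\eta_p)$. Summing a geometric series on each eigenvector and using (11), we obtain

$$
\Sigma:=\sum_{j<p}c_jG_jG_j^\top+t_pI\ \preceq\ \sum_{j\le p}\frac{\Pi_j}{4\eta_j}\ \preceq\ \frac13H^{-1}.
$$

Take fresh independent standard Gaussians $\xi,g_p\in\mathbb R^d$ and $\xi_j\in\mathbb R^{L_j}$. Define

$$
U=\bar\theta+(H^{-1}-\Sigma)^{1/2}\xi,\qquad S=\sum_{j<p}\sqrt{c_j}\,G_j\xi_j+\sqrt{t_p}\,g_p .
$$

Given $(X,y,G,M)$, the sum $U+S$ has law $\mathcal N(\bar\theta,H^{-1})$. We may therefore take $\theta=U+S$ without changing the joint law of $(\theta,X,y,M)$.

For $j<p$, let $t_j=c_j\|\xi_j\|^2$ and $u_j=\xi_j/\|\xi_j\|$. Let $W=(\mu,M,U,t_0,\dots,t_p)$. The variables $u_j$ and $g_p$ are independent of $(G,W)$, so Lemma 1 applies conditionally on $W$. The resulting quantities $\beta$ and $\beta_j$ depend only on $(\mu,M,U)$, because the norms $\|\xi_j\|$ are independent of $(G,\mu,M,U)$.

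**Step 4: The information about $G$.** Condition on $\mu$ throughout this step. Since $\theta$ is independent of $X$, its covariance is still $I/(4d)$. The vectors $U$ and $S$ are uncorrelated, so $\operatorname{Cov}(U)\preceq I/(4d)$. Given $(X,y,G)$, the vector $U$ is Gaussian with covariance at least $I/(2h_d)$. By the Gaussian maximum entropy bound and (10),

$$
I(G;U)\le\frac d2\log\frac{h_d}{2d}\le\frac d2\log\frac{4\Gamma}{\sigma^2}.
$$

Consequently,

$$
\mathbb E[\beta\mid\mu]=\mathrm{KL}(G\,\|\,\gamma)+I(G;M,U)\le(1+B)\log2+\frac d2\log\frac{4\Gamma}{\sigma^2}\lesssim\Gamma b. \tag{12}
$$

**Step 5: The variances.** For $j<p$ we have $L_j\ge3$, so $\mathbb E\|\xi_j\|^{-2}=1/(L_j-2)\le6/K_j$. Using also $K_p\le2d$, we get

$$
\mathbb E[1/t_j\mid\mu,M,U]\lesssim\Gamma K_j/\sigma^2\qquad(0\le j\le p). \tag{13}
$$

When $L=\ell$, the choice $\eta_0=4d$ gives the additional bound $\mathbb E[1/t_0]\lesssim d^2/\ell$. We claim that

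$$
\mathbb E[1/t_0]\lesssim d\alpha+\sigma^{-2}\,\mathbf 1\{\ell\le2\}. \tag{14}
$$

There are four cases.

- If $n\ge d$, then $L\lesssim\lambda\alpha+1$ by Lemma 3(e). The claim follows from (13).
- If $L=\ell$, then $\ell\ge\sigma d$, and $d^2/\ell\lesssim d\alpha$ by Lemma 3(d).
- If $n<d$ and $L>\max\{3,\ell\}$, then $\ell<\sigma d$ and $L\le2\sigma d$. Lemma 3(d) gives $L/\sigma^2\le2d/\sigma\lesssim d\alpha$.
- Otherwise $L=3$ and $\ell\le2$, and the claim follows from (13).

**Step 6: Proof of (5).** The score of the law of $\theta$ given $M$ is the sum of the prior score and $\nabla_\theta\log\mathbb P(M\mid\theta)$. The latter has mean zero given $\theta$, so the two terms are orthogonal. Hence $\Phi(M)\le\mathbb E\,\mathsf J(\theta\mid M)$.

The law of $\theta$ given $M$ is a mixture of translates of the laws of $S$ given $W$. By (F1), $\Phi(M)\le\mathbb E\,\mathsf J(S\mid W)$.

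By (13), the conditional mean of $\sum_{s\le j}1/t_{s+1}$ given $(\mu,M,U)$ is $\lesssim\Gamma L_j/\sigma^2$. Combining this with (3), (12) and (14) gives

$$
\Phi(M)\lesssim d\,\mathbb E[1/t_0]+\frac p{\sigma^2}\,\mathbb E[\Gamma\beta]\lesssim d^2\alpha+\frac{d+pb}{\sigma^2}.
$$

Since $d\lesssim b$ and $p\lesssim\log d$, this proves (5).

**Step 7: Proof of (6).** If $\ell\in\{1,2\}$, then (6) follows from $I(\theta;M\mid\theta_t)\le B$. Suppose that $\ell\ge3$. Given $\theta_t$, the vectors $\theta$ and $Z$ determine each other. Also, $Z$ is independent of $(W,S)$, and $W$ contains $M$ and $U$. Therefore

$$
I(\theta;M\mid\theta_t)=I(Z;M\mid\theta_t)\le I(Z;\theta_t,W)=I(Z;S+\sqrt tZ\mid W).
$$

By (4), (12) and (14), the last term is at most $dt\,\mathbb E[1/t_0]+\mathbb E\beta/L\lesssim td^2\alpha+b/\ell$. ∎

### D.4 Proof of Theorem 2

Let $\rho=\min\{R_{\rm avg},\rho_{1/(w\log d)}\}\le1$ and $t=\rho/d$. Fix the public randomness and the center's randomness. Every bound below holds for each of their values. Given $\theta_t$, the parameter is Gaussian with covariance $vI$, where $v=1/(4d+1/t)$.

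Write $I_i=I(\theta;M_i\mid\theta_t)$ and

$$
E_i=d\rho\,\alpha_i+\frac{d\,k_i\,w\log d}{\ell_i+\lambda_i/\rho}.
$$

We use two general bounds. Applying (F3) conditionally on $(\theta_t,M_i)$ gives

$$
I_i\le\tfrac t2\,\Phi(M_i). \tag{15}
$$

Replacing the message by the full data and using Jensen's inequality gives

$$
I_i\le\tfrac12\,\mathbb E\log\det\big(I+vX_i^\top X_i/\sigma_i^2\big)\lesssim\min\Big\{\frac{d\rho\,n_i}{\lambda_i},\ w\min\{n_i,d\}\Big\}. \tag{16}
$$

Assign each node to the first of the following five cases that applies.

**Case 1: $\sigma_i\ge1$ or $n_i\ge2d$.** By (16) and Lemma 3(b), $I_i\lesssim d\rho\alpha_i\le E_i$.

**Case 2: $k_i=\min\{n_i,d\}$.** Here $n_i\le2k_i$. Thus (16) gives $I_i\lesssim dk_iw\min\{\rho/\lambda_i,1/d\}\lesssim E_i$.

In the remaining cases, $k_i=\lfloor B_i/(4dw)\rfloor\ge1$. Hence $B_i+d\log(2/\sigma_i)\lesssim dk_iw$.

**Case 3: $n_i\ge d/4$.** By (5) and (15),

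$$
I_i\lesssim d\rho\alpha_i+\frac{dk_iw\log d}{\lambda_i/\rho}. \tag{17}
$$

If $\ell_i\ge1$, then (6) also gives $I_i\lesssim d\rho\alpha_i+dk_iw/\ell_i$. The smaller of the available bounds is $\lesssim E_i$.

**Case 4: $\lambda_i/\rho>d$.** Let $m=\lfloor d/(2n_i)\rfloor$, so that $d/4<mn_i\le d/2$. Consider an auxiliary node with $mn_i$ samples that applies the encoder of node $i$ independently to $m$ disjoint batches. Its message has $mB_i$ bits and Fisher information $m\Phi(M_i)$. Its value of $\alpha$ is at most $1$ by Lemma 3(a).

Apply (5) to this node and divide by $m$. We obtain

$$
\Phi(M_i)\lesssim dn_i+\frac{dk_iw\log d}{\sigma_i^2}.
$$

Lemma 3(c) and (15) again give (17). Since $\ell_i\le d<\lambda_i/\rho$, we conclude that $I_i\lesssim E_i$.

**Case 5: all other nodes.** These nodes have $n_i<d/4$ and $\ell_i+\lambda_i/\rho\le2d$. Pack them greedily into groups with fewer than $d/2$ samples each, so that all groups but at most one have at least $d/4$ samples. There are at most $1+4\sum n_i/d$ groups, where the sum is over the nodes of this case.

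Each group can be simulated by one node with $\lfloor d/2\rfloor$ samples and the smallest noise level in the group. That node adds noise where needed, runs the members' encoders, and concatenates their messages. By (6) and Lemma 3(a), the group's messages carry conditional information $\lesssim d\rho+w\sum_{i\in\text{group}}k_i$. Summing over the groups and using Lemma 3(c) bounds the total by $C(d\rho+\sum E_i)$.

**Summing over the network.** The messages are independent given $(\theta,\theta_t)$, so their conditional information about $\theta$ is subadditive over nodes and groups.

Each summand of $\Lambda(\rho)$ is at most $1/(w\log d)\le1/2$. Hence $k_i\le\ell_i+\lambda_i/\rho$, and so $\sum_ik_i/(\ell_i+\lambda_i/\rho)\le2\Lambda(\rho)$. It follows that

$$
I(\theta;M_1,\dots,M_N\mid\theta_t)\lesssim d\rho\Big(1+\sum_i\alpha_i\Big)+d\,w\log d\cdot\Lambda(\rho)\le2d. \tag{18}
$$

**From information to risk.** For a small constant $\kappa>0$, let $\mathcal E$ be the event $\|\hat\theta-\theta\|^2\le\kappa dv$. Let $\mathbb Q$ be the law under which $\theta$ and the messages are independent given $\theta_t$, with their true conditional marginals. Then $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$ is the information in (18).

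Given $\theta_t$, the density of $\theta$ is at most $(2\pi v)^{-d/2}$. A ball of squared radius $\kappa dv$ has volume at most $(2\pi e\kappa v)^{d/2}$. Hence $\mathbb Q(\mathcal E)\le(e\kappa)^{d/2}$. Data processing now gives

$$
\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac{Cd}{(d/2)\log(1/(e\kappa))}\le\frac12
$$

for a sufficiently small absolute $\kappa$. The bound remains true after averaging over the randomness that we fixed.

Finally, $\mathbb P(\|\theta\|>1)\le\mathbb E\|\theta\|^2=1/4$, and $dv=\rho/(1+4\rho)\ge\rho/5$. With probability at least $1/4$, we therefore have both $\|\theta\|\le1$ and $\|\hat\theta-\theta\|^2>\kappa\rho/5$. The worst-case risk over the unit ball is at least $\kappa\rho/20$. ∎
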